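\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\dint}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}

\title{A central limit theorem for the spectral gap\\ of hit-and-run and the Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the random scan Gibbs sampler and hit-and-run when the target is the law of a sum of $n$ independent copies of a random vector in $\R^d$. Suppose that the summand satisfies a Poincar\'e inequality and has finite Fisher information, and that its Gibbs sampler has a spectral gap (for hit-and-run, uniformly over all orthonormal bases). We prove that the spectral gap for the sum converges to that for the Gaussian with the same covariance. The bound on the relative error involves the dimension only through the constants in these three assumptions. For the Gibbs sampler the error is $O(n^{-1/2})$, and this order is optimal. The same bound holds for hit-and-run in isotropic position. The proof uses an inequality for tensor products of orthogonal projections.
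\end{abstract}

\section{Introduction}

Hit-and-run and the random scan Gibbs sampler explore a density on $\R^d$ by resampling along a randomly chosen line. Rudolf and Ullrich \cite{RU} showed that their Markov operators are positive for every density. Thus no lazy version is needed, and one number, the spectral gap, determines the rate of convergence in $L_2$. For a Gaussian target this number is the smallest eigenvalue of a $d\times d$ matrix, see e.g.\ \cite{Am}. For other targets its value is rarely known, although there are lower bounds for smooth strongly log-concave densities \cite{ALZ} and for convex bodies \cite{KV,NRS}.

It is therefore common to predict the rate from a Gaussian approximation of the target, as proposed by Roberts and Sahu \cite{RS}. For mixing times from a warm start, this is justified by closeness in total variation \cite{AZ}. For the spectral gap it is not, because the gap can be determined by regions of arbitrarily small mass (Example~\ref{ex:tails}). Moreover, a sum of $n$ independent vectors can be far from Gaussian in total variation when $d$ is much larger than $n$ (Example~\ref{ex:rate}).

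We prove that for sums the Gaussian prediction is nevertheless correct, under three assumptions. Let $\pi$ be a law whose Poincar\'e constant $P$ and Fisher information $J$ are finite. Both are normalized by the covariance, and $J$ is an operator norm. Let $\gamma$ be the gap of the Gibbs sampler for the Gaussian with the covariance of $\pi$, and suppose that the gap for $\pi$ is at least $\gamma/R$. Then the $n$-fold convolution satisfies
\begin{equation}\label{eq:main}
 1-c\,(PJ)^4\sqrt{R/n}\;\le\;\frac{\gap(\pi^{*n})}{\gamma}\;\le\;1
\end{equation}
with an absolute constant $c$. The dimension does not appear. The same holds for hit-and-run if $\pi$ is isotropic and the assumption on the gap holds in every orthonormal basis. With the exponent $1/3$ in place of $1/2$, we also treat hit-and-run with arbitrary covariance and summands with different laws. In particular, the gaps for the convolution powers of any convex body converge to the Gaussian ones.

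For the Gibbs sampler we show that the order $n^{-1/2}$ is optimal, that of order $R/\log R$ summands can be necessary, and that the Poincar\'e inequality cannot be omitted.

Our method is to split a function of the sum into its Hoeffding components. Components of low order are almost linear in each variable, so they behave as in the Gaussian case. Here we adapt an argument of Johnson and Barron \cite{JB}. Components of high order have nothing Gaussian about them. On these, however, the updates act through tensor products of projections, and we show that taking tensor products improves any positive gap towards the value for independent coordinates. This is Lemma~\ref{lem:tensor}.

The closest earlier results concern other functionals. Central limit theorems for the Fisher information and the Poincar\'e constant are proved in \cite{JB} and \cite{Jo}, see also \cite{Co}. That convolution cannot push the gap below the smaller of the two gaps is a variant of the tensorization of maximal correlation \cite{BG,Wi}. As far as we know, convergence of the gap to the Gaussian value is new even for two coordinates.

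\section{The procedure}

All laws below have Lebesgue densities. Let $\pi$ be such a law on $\R^d$, and let $L_2^0(\pi)$ be the space of real square integrable functions with mean zero. For a linear subspace $E$, call $g$ \emph{$E$-invariant} if $g(x+e)=g(x)$ for all $e\in E$. Let $\Pi_E$ be the orthogonal projection in $L_2(\pi)$ onto the $E$-invariant functions. It is the Markov operator that resamples $x$ from $\pi$ conditioned on $x+E$. We write $Q_E$ for the orthogonal projection of $\R^d$ onto $E$.

A distribution $\nu$ on subspaces defines the Markov operator $\int\Pi_E\dint\nu(E)$. For \emph{hit-and-run}, $E$ is a uniformly distributed line. For the \emph{Gibbs sampler with $q$ blocks}, $E$ is uniformly distributed on $E_1,\dots,E_q$, where $\R^d=E_1\oplus\dots\oplus E_q$. The operator is positive, so its absolute spectral gap is
\[
 \gap(\pi)=\inf\Big\{\int\norm{f-\Pi_Ef}^2\dint\nu(E)\;:\;f\in L_2^0(\pi),\ \norm f=1\Big\}.
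\]
Hence, for any family of $E$-invariant functions $g_E$,
\begin{equation}\label{eq:var}
 \gap(\pi)\,\Var_\pi(f)\le\int\Var_\pi(f-g_E)\dint\nu(E).
\end{equation}
The gap does not change if $\pi$ is translated or dilated, or if an invertible linear map is applied to both $\pi$ and $\nu$. Let $\gamma(\Sigma)$ denote the gap for the Gaussian $N(0,\Sigma)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item We have $\gap(\pi_1*\pi_2)\ge\min\{\gap(\pi_1),\gap(\pi_2)\}$.
\item The number $\gamma(I)$ is the smallest eigenvalue of $\int Q_E\dint\nu(E)$.
\item If $\pi$ has covariance $\Sigma$, then $\gap(\pi)\le\gamma(\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\bar f(y)=\int f(x+y)\dint\pi_1(x)$ we have
\[
 \Var_{\pi_1*\pi_2}(f)=\int\Var_{\pi_1}\big(f(\cdot+y)\big)\dint\pi_2(y)+\Var_{\pi_2}(\bar f).
\]
Translation and the map $f\mapsto\bar f$ preserve $E$-invariance. Apply \eqref{eq:var} to both terms, and then use the same identity for $f-\Pi_Ef$. This gives the first assertion.

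For $N(0,I)$, the $k$th Wiener chaos is the space of symmetric $k$-tensors. On it $\Pi_E$ acts as $(I-Q_E)^{\otimes k}\le(I-Q_E)\otimes I^{\otimes(k-1)}$. So the gap is attained for $k=1$.

For the last assertion let $\pi$ be centered with $\Sigma=I$, and use \eqref{eq:var} with $f(x)=\scalar ux$ and $g_E(x)=\scalar{u-Q_Eu}x$.
\end{proof}

Taking traces after a change of variables gives $\gamma(\Sigma)\le1/q$ for the Gibbs sampler and $\gamma(\Sigma)\le1/d$ for hit-and-run. Equality holds if $\Sigma=I$ and, in the first case, the blocks are orthogonal.

The next lemma is our main tool. Averages of tensor squares of projections are known to govern the mean square error of the randomized Kaczmarz method \cite{AWL}, but we have not seen this inequality.

\begin{lemma}\label{lem:tensor}
For $a=1,\dots,k$ let $\Pi_{a,1},\dots,\Pi_{a,q}$ be orthogonal projections in a real Hilbert space $H_a$. Suppose that $C\ge1$ and $\sum_i(I-\Pi_{a,i})\ge C^{-1}I$ for every $a$. Then
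\[
 \sum_{i=1}^q\big(I-\Pi_{1,i}\otimes\dots\otimes\Pi_{k,i}\big)\;\ge\;\Big(1+\frac{2(C-1)}k\Big)^{-1}I .
\]
\end{lemma}

\begin{proof}
Fix $a$ and drop it from the notation. Put $U_i=I-\Pi_i$, $U=\sum_iU_i$ and $M=I+U^{-1}$, so that $I\le M\le(1+C)I$. From $U_i\le U$ we get $\norm{U^{-1/2}U_i}\le1$, and hence $U_iMU_i\le2U_i$. Therefore
\[
 \sum_i(M-\Pi_iM\Pi_i)=UM+MU-\sum_iU_iMU_i\ge 2I\ge\frac2{1+C}\,M .
\]
Thus $q^{-1}\sum_i\Pi_iM\Pi_i\le\beta M$ with $\beta=1-\frac2{q(1+C)}$. Let $i_1,\dots,i_j$ be independent uniform indices and $W_a=\Pi_{a,i_j}\cdots\Pi_{a,i_1}$. By iteration, every unit vector $u\in H_a$ satisfies
\[
 \E\norm{W_au}^2\le\E\scalar{MW_au}{W_au}\le(1+C)\beta^j .
\]

Consider the positive operator $T=q^{-1}\sum_i\Pi_{1,i}\otimes\Pi_{2,i}$. For unit vectors $u,v$ and every $j$, the Cauchy--Schwarz inequality gives
\[
 \scalar{T^j(u\otimes v)}{u\otimes v}=\E\big[\scalar{W_1u}u\scalar{W_2v}v\big]\le(1+C)\beta^j .
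\]
So the spectral projection of $T$ for $(\beta,1]$ annihilates all elementary tensors, which means that $T\le\beta I$. In other words, the projections $\Pi_{1,i}\otimes\Pi_{2,i}$ satisfy the hypothesis with $1+(C-1)/2$ in place of $C$.

By induction, $2^p$ factors satisfy it with $1+(C-1)/2^p$. Choose $p$ with $k/2<2^p\le k$, and bound the remaining factors from above by the identity.
\end{proof}

We turn to the assumptions on the summands. A law $\pi$ with density $\rho$ and finite covariance $\Sigma$ is called \emph{$(P,J)$-regular} if
\[
 \Var_\pi(\varphi)\le P\int\scalar{\nabla\varphi}{\Sigma\nabla\varphi}\dint\pi
\]
for all smooth Lipschitz $\varphi$, and if $\rho\in W^{1,1}(\R^d)$ and the score $s=-\nabla\rho/\rho$ satisfies
\[
 \int ss^\top\dint\pi\le J\,\Sigma^{-1}.
\]
Both conditions are affine invariant, and they force $P,J\ge1$. We always write $K=PJ$.

For centered regular $\pi$ define
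\[
 D\varphi=\int\varphi\,s\dint\pi\in\R^d,\qquad \Lambda\varphi(x)=\scalar x{D\varphi},\qquad N=I-\Lambda .
\]
Integration by parts gives $D\varphi=\int\nabla\varphi\dint\pi$ for smooth Lipschitz $\varphi$. So $\Lambda$ is a projection onto the linear functions, in general not an orthogonal one. Moreover,
\begin{equation}\label{eq:D}
 \norm{\Lambda\varphi}^2=|\Sigma^{1/2}D\varphi|^2\le J\norm\varphi^2,
 \qquad Q_ED\varphi=0\quad\text{if $\varphi$ is $E$-invariant}.
\end{equation}
The first statement follows from the Cauchy--Schwarz inequality. The second holds because $\partial_e\rho$ has integral zero on almost every line parallel to $e$.

Let $X_1,\dots,X_n$ be independent and centered, with $(P,J)$-regular laws $\pi_a$ and covariances $\Sigma_a$. Let $\E_a$ denote integration over $X_a$. For $f\in L_2(\pi_1*\dots*\pi_n)$ and $A\subset[n]=\{1,\dots,n\}$, the \emph{Hoeffding component} is
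\[
 f_A=\prod_{a\in A}(I-\E_a)\prod_{a\notin A}\E_a\;f(X_1+\dots+X_n).
\]
It belongs to $H_A=\bigotimes_{a\in A}L_2^0(\pi_a)$, and $\norm f^2=\sum_A\norm{f_A}^2$, see \cite{ES}. Let $\Pi_E^A$ be the tensor product of the projections $\Pi_E$ for the laws $\pi_a$, $a\in A$. If $g$ is $E$-invariant, then $g_A$ is $E$-invariant in each variable, that is, $\Pi_E^Ag_A=g_A$. We write $D_a,\Lambda_a,N_a$ for the operators of $\pi_a$ acting on the variable $x_a$.

\begin{lemma}\label{lem:linear}
Let $B\subsetneq[n]$. The $\R^d$-valued function $b_B(f)=D_cf_{B\cup\{c\}}$ does not depend on the choice of $c\notin B$. For $a\in B$,
\[
 \norm{N_af_B}^2\le P\,\norm{\Sigma_a^{1/2}b_B(f)}^2 .
\]
The inequality remains true if $N_{a'}$, with $a'\in B\setminus\{a\}$, is applied to both $f_B$ and $b_B(f)$.
\end{lemma}

\begin{proof}
All expressions are continuous in $f$, so we may assume that $f$ is smooth with compact support. The gradient of $f(x_1+\dots+x_n)$ with respect to any $x_c$ is $(\nabla f)(x_1+\dots+x_n)$. Hence $D_cf_{B\cup\{c\}}=(\nabla f)_B$.

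As a function of $x_a$, the function $N_af_B$ has mean zero and gradient
$(I-\E_a)\nabla_{x_a}f_B=(\nabla f)_B$.
Now apply the Poincar\'e inequality in $x_a$ and integrate over the other variables. The operator $N_{a'}$ commutes with all operations in $x_a$, which gives the last assertion.
\end{proof}

We can now reduce the central limit theorem to an estimate of the kind supplied by Lemma~\ref{lem:tensor}.

\begin{proposition}\label{prop}
Let $\pi_1,\dots,\pi_n$ be $(P,J)$-regular. Put $\Sigma=\sum_a\Sigma_a$ and $\gamma=\gamma(\Sigma)$, and let $\Sigma_a\le\delta\Sigma$ for all $a$. Suppose that $R\ge1$ and
\begin{equation}\label{eq:high}
 \gamma\norm h^2\le\Big(1+\frac{2R}{|A|}\Big)\int\norm{h-\Pi_E^Ah}^2\dint\nu(E)
\end{equation}
for all $A\ne\emptyset$ and $h\in H_A$. Then
\[
 \gap(\pi_1*\dots*\pi_n)\ge\gamma\,\big(1-10(KR\delta)^{1/3}\big).
\]
\end{proposition}

\begin{proof}
We may assume that the laws are centered, that $\Sigma=I$, and that $\eps=(KR\delta)^{1/3}\le1/10$. Put $\ell=\lceil R/\eps\rceil$. Then $K\ell\delta\le2\eps^2$, and $\ell<n$ because $\delta\ge1/n$. For $|B|<\ell$ we have $(1-2\eps^2)I\le\sum_{c\notin B}\Sigma_c\le I$. Therefore
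\begin{equation}\label{eq:b}
 (1-2\eps^2)\norm{b_B(f)}^2\le\sum_{c\notin B}\norm{\Lambda_cf_{B\cup\{c\}}}^2\le\norm{b_B(f)}^2 .
\end{equation}

For $f$ with mean zero we replace the components of low order by their linear parts and define
\[
 [f]^2=\sum_{0<|A|<\ell}\frac1{|A|}\sum_{a\in A}\norm{\Lambda_af_A}^2+\sum_{|A|\ge\ell}\norm{f_A}^2 .
\]
The triangle inequality, Lemma~\ref{lem:linear}, \eqref{eq:b} and \eqref{eq:D} give
\begin{align}
 \big([f]-\norm f\big)^2
 &\le\sum_{0<|A|<\ell}\frac1{|A|}\sum_{a\in A}\norm{N_af_A}^2
 \le P\delta\sum_{|A|<\ell}\norm{b_A(f)}^2\notag\\
 &\le2K\delta\sum_{|A|<\ell}\sum_{c\notin A}\norm{f_{A\cup\{c\}}}^2
 \le2K\delta\ell\,\norm f^2\le4\eps^2\norm f^2 .\label{eq:close}
\end{align}

Let $r^E=f-\Pi_Ef$. This is again a function of the sum with mean zero, so \eqref{eq:b} and \eqref{eq:close} apply to it. By \eqref{eq:D} we have $Q_Eb_B(f)=Q_Eb_B(r^E)$. Lemma~\ref{lem:basic} then yields
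\[
 \gamma\norm{b_B(f)}^2\le\int\norm{Q_Eb_B(f)}^2\dint\nu\le\int\norm{b_B(r^E)}^2\dint\nu .
\]
In the first sum of $[f]^2$, group the terms according to $B=A\setminus\{a\}$ and use this inequality together with \eqref{eq:b}. In the second sum use \eqref{eq:high} and $\norm{f_A-\Pi_E^Af_A}\le\norm{r^E_A}$. Both $(1-2\eps^2)^{-1}$ and $1+2R/\ell$ are at most $1+2\eps$, so
\[
 \gamma[f]^2\le(1+2\eps)\int[r^E]^2\dint\nu .
\]
By \eqref{eq:close} the gap is at least $\gamma(1-2\eps)^2(1+2\eps)^{-3}\ge\gamma(1-10\eps)$.
\end{proof}

\section{Applications}

In Subsections~\ref{sec:gibbs} and~\ref{sec:har}, the laws $\pi_1,\dots,\pi_n$ are $(P,J)$-regular, and $\Sigma$, $\gamma$ and $\delta$ are as in Proposition~\ref{prop}. For identical laws we may take $\delta=1/n$. The letter $c$ denotes absolute constants, except where it is an index. By Lemma~\ref{lem:basic} the gap of the convolution is at most $\gamma$, so we state only lower bounds.

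\subsection{Gibbs sampler}\label{sec:gibbs}

\begin{theorem}\label{thm:gibbs}
Consider a Gibbs sampler with any number of blocks. Suppose that $R\ge1$ and that the $(P,J)$-regular laws $\pi_a$ satisfy $\gap(\pi_a)\ge\gamma/R$. Then
\begin{equation}\label{eq:third}
 \gap(\pi_1*\dots*\pi_n)\ge\gamma\,\big(1-10(KR\delta)^{1/3}\big).
\end{equation}
If all $\pi_a$ are equal to $\pi$, then
\begin{equation}\label{eq:half}
 \gap(\pi^{*n})\ge\gamma\,\big(1-cK^4\sqrt{R/n}\big).
\end{equation}
\end{theorem}

\begin{proof}[Proof of \eqref{eq:third}]
Since $q\gamma\le1$, Lemma~\ref{lem:tensor} applies with $C=R/(q\gamma)$. For $h\in H_A$ it gives
\begin{equation}\label{eq:highgibbs}
 \gamma\norm h^2\le\Big(q\gamma+\frac{2(R-q\gamma)}{|A|}\Big)\,\frac1q\sum_{i=1}^q\norm{h-\Pi_{E_i}^Ah}^2 .
\end{equation}
This implies \eqref{eq:high}, and Proposition~\ref{prop} applies.
\end{proof}

For \eqref{eq:half} we convolve in stages. Put $e_n=\gamma/\gap(\pi^{*n})-1\ge0$. The first part of the next lemma is a version in operator norm of a bound from \cite{JB}.

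\begin{lemma}\label{lem:step}
Let $\pi$ be $(P,J)$-regular with $\gap(\pi)>0$.
\begin{enumerate}
\item For $b\ge2$ the law $\pi^{*b}$ is $(P,J_b)$-regular with $J_b=\min\{J,\,1+4K^2/b\}$.
\item If $\eta=\sqrt{J-1}\le1/10$, then for integers $2\le\ell\le m/2$,
\[
 e_m\le5\eta+\Big(\frac2\ell+\frac{8K}m+\frac{16K^2\ell^2}{m^2}\Big)e_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be centered with covariance $I$. For distinct $a,a'\in A$ and distinct $c,c'\notin A$, Lemma~\ref{lem:linear} and \eqref{eq:D} give
\begin{equation}\label{eq:NN}
 \norm{N_af_A}^2\le K\norm{f_{A\cup\{c\}}}^2,\qquad
 \norm{N_aN_{a'}f_A}^2\le K\norm{N_{a'}f_{A\cup\{c\}}}^2\le K^2\norm{f_{A\cup\{c,c'\}}}^2 .
\end{equation}
By symmetry, $\norm{f_A}$ depends only on $|A|$. For $u\in\R^d$ put $\varphi_u(x)=\scalar u{s(x)-x}$. Since $\int sx^\top\dint\pi=I$, this function is orthogonal to all linear functions, and $\norm{\varphi_u}^2\le(J-1)|u|^2$.

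\emph{Part 1.} The Poincar\'e inequality passes to $Z=b^{-1/2}(X_1+\dots+X_b)$ by tensorization. The score of $Z$ is $s_b(Z)=\E[\,b^{-1/2}\sum_as(X_a)\mid Z\,]$, so the constant $J$ is also preserved. For a unit vector $u$ let
\[
 \psi=\scalar u{s_b(Z)-Z}=\sqrt b\;\E[\varphi_u(X_1)\mid Z].
\]
Then, by \eqref{eq:NN},
\[
 \norm\psi^2=\sqrt b\,\scalar{\varphi_u}{N_1\psi_{\{1\}}}
 \le\sqrt{b(J-1)K}\;\norm{\psi_{\{1,2\}}}
 \le\sqrt{\frac{2(J-1)K}{b-1}}\;\norm\psi .
\]
Hence $\E\scalar u{s_b(Z)}^2=1+\norm\psi^2\le1+4K^2/b$.

\emph{Part 2.} Let $\varphi\in L_2^0(\pi)$ and $u=D\varphi$. As $DN\varphi=0$, we have $\scalar{\Lambda\varphi}{N\varphi}=-\scalar{\varphi_u}{N\varphi}$. Therefore
\begin{equation}\label{eq:angle}
 (1-\eta)\big(\norm{\Lambda\varphi}^2+\norm{N\varphi}^2\big)\le\norm\varphi^2\le(1+\eta)\big(\norm{\Lambda\varphi}^2+\norm{N\varphi}^2\big).
\end{equation}

Take $f\in L_2^0(\pi^{*m})$ and $r^E=f-\Pi_Ef$. If $2\le|A|<\ell$, choose distinct $a,a'\in A$, put $N_A=N_{a'}N_a$, and split
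\[
 I=\Lambda_a+\Lambda_{a'}N_a+N_A .
\]
If $L$ is one of the first two operators, then $\gamma\norm{Lf_A}^2\le\int\norm{Lr^E_A}^2\dint\nu$. This follows from \eqref{eq:D} and Lemma~\ref{lem:basic}, as in Proposition~\ref{prop}. By \eqref{eq:D}, the operator $N$ preserves $E$-invariance. So \eqref{eq:var}, applied in the variable $x_a$, gives
\[
 \gamma\norm{N_Af_A}^2\le(1+e_1)\int\norm{N_Ar^E_A}^2\dint\nu .
\]
Add the three inequalities and use \eqref{eq:angle} in $x_a$ and in $x_{a'}$. Since $(1+\eta)^2/(1-\eta)^2\le1+5\eta$ and $(1+\eta)^2\le2$, we obtain
\begin{equation}\label{eq:low}
 \gamma\norm{f_A}^2\le\int\Big((1+5\eta)\norm{r^E_A}^2+2e_1\norm{N_Ar^E_A}^2\Big)\dint\nu .
\end{equation}
For $A=\{a\}$ the splitting $I=\Lambda_a+N_a$ gives \eqref{eq:low} with $N_A=N_a$.

We have $\binom m1/\binom m2\le4/m$, and $\binom mk/\binom m{k+2}\le8\ell^2/m^2$ for $k<\ell$. Hence \eqref{eq:NN} implies
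\[
 \sum_{0<|A|<\ell}\norm{N_Ar^E_A}^2\le\Big(\frac{4K}m+\frac{8K^2\ell^2}{m^2}\Big)\norm{r^E}^2 .
\]
For $|A|\ge\ell\ge2$, inequality \eqref{eq:highgibbs} with $R=1+e_1$ and $q\gamma\le1$ yields
\[
 \gamma\norm{f_A}^2\le(1+2e_1/\ell)\int\norm{r^E_A}^2\dint\nu .
\]
Summation over $A$ completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:half}]
Put
\[
 m=\lceil2\cdot10^9K^4\rceil,\qquad \ell=\lceil16\sqrt m\rceil,\qquad n_1=8000K^2R,\qquad n_2=8m\max\{m,n_1\}.
\]
With this choice, the factor in front of $e_1$ in Lemma~\ref{lem:step} is at most $1/(4\sqrt m)$, both for $m$ and for $m+1$ summands. For $b\ge n_1$ we can apply the lemma to $\pi^{*b}$, with $\eta\le2K/\sqrt b$. This gives
\begin{equation}\label{eq:rec}
 \max\{e_{mb},\,e_{(m+1)b}\}\le\frac{10K}{\sqrt b}+\frac{e_b}{4\sqrt m}.
\end{equation}

We show by induction that $e_n\le\sqrt{n_2/n}$ for $n\ge n_1$. For $n_1\le n\le n_2$ this holds because \eqref{eq:third} gives $e_n\le1$. Let $n>n_2$. Choose $b'\equiv n$ modulo $m$ in the interval $[\frac n{4m},\frac n{4m}+m)$. Then $n=mb+(m+1)b'$ for an integer $b$, and $mb\ge n/2-2m^2\ge n/4$. Thus $n>b,b'\ge n/(4m)\ge n_1$. By Lemma~\ref{lem:basic} and \eqref{eq:rec},
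\[
 e_n\le\max\{e_{mb},\,e_{(m+1)b'}\}\le\frac{20K\sqrt m+\frac12\sqrt{n_2}}{\sqrt n}\le\sqrt{\frac{n_2}n}.
\]
Hence $\gap(\pi^{*n})\ge\gamma(1-\sqrt{n_2/n})$, and this is trivially true for $n<n_1$ as well. Finally, $n_2\le cK^8R$.
\end{proof}

Two special cases can be stated without Markov chains. Let $\pi$ be as in Theorem~\ref{thm:gibbs} and let $S$ have law $\pi^{*n}$. If the blocks are the single coordinates and these are uncorrelated, then $\gamma=1/d$, and
\[
 \big(1-cK^4\sqrt{R/n}\big)\,\Var f(S)\le\sum_{i=1}^d\E\,\Var\big(f(S)\mid S_j,\ j\ne i\big).
\]
So the Efron--Stein inequality holds asymptotically with the same constant as for independent coordinates. For two blocks the gap equals $(1-r)/2$, where $r$ is their maximal correlation. The theorem then says that the maximal correlation between the two blocks of $S$ converges to their largest canonical correlation.

\subsection{Hit-and-run}\label{sec:har}

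Here $\gap$ and $\gamma$ refer to hit-and-run.

\begin{theorem}\label{thm:har}
Let $R\ge1$. Suppose that, for each of the $(P,J)$-regular laws $\pi_a$ and each orthonormal basis, the Gibbs sampler along that basis has gap at least $\gamma/R$. Then \eqref{eq:third} holds for hit-and-run. If in addition all $\pi_a$ are equal and their covariance is a multiple of the identity, then $\gamma=1/d$ and \eqref{eq:half} holds.
\end{theorem}

\begin{proof}
A uniformly distributed line is a uniformly chosen axis of a Haar distributed orthonormal basis. Since $d\gamma\le1$, Lemma~\ref{lem:tensor} gives \eqref{eq:highgibbs} with $q=d$ for every basis. Averaging over the basis yields \eqref{eq:high}, and Proposition~\ref{prop} applies.

In the isotropic case the Gaussian gap is $1/d$ for every basis. So \eqref{eq:half} holds for each of these Gibbs samplers, and hence for their average.
\end{proof}

\subsection{Log-concave densities and convex bodies}

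In both corollaries the chain is either hit-and-run or the Gibbs sampler along the coordinate axes.

\begin{corollary}
Let $\pi_a$ have density $e^{-V_a}$, where $V_a\in C^2(\R^d)$ and $m_aI\le\nabla^2V_a\le\kappa m_aI$ with $m_a>0$. Define $\gamma$ and $\delta$ as in Proposition~\ref{prop}. Then, in every dimension,
\[
 \gap(\pi_1*\dots*\pi_n)\ge\gamma\,(1-10\kappa\,\delta^{1/3}).
\]
For identical laws, which in the case of hit-and-run are assumed isotropic, the gap is at least $\gamma(1-c\kappa^9/\sqrt n)$.
\end{corollary}

\begin{proof}
The Brascamp--Lieb inequality gives $\Var_{\pi_a}(\varphi)\le m_a^{-1}\int|\nabla\varphi|^2\dint\pi_a$. The Fisher matrix is $\int\nabla^2V_a\dint\pi_a\le\kappa m_aI$. Together with the Cram\'er--Rao inequality we get $(\kappa m_a)^{-1}I\le\Sigma_a\le m_a^{-1}I$. So $\pi_a$ is $(\kappa,\kappa)$-regular. By \cite{ALZ}, its Gibbs sampler has gap at least $1/(\kappa d)$ in every orthonormal basis. Hence we can take $R=\kappa$.
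\end{proof}

\begin{corollary}
Let $\pi$ be the uniform distribution on a convex body, with covariance $\Sigma$. Then $\gap(\pi^{*n})\to\gamma(\Sigma)$ as $n\to\infty$. If $\Sigma=I$ and $0<\eps<1$, then $\gap(\pi^{*n})\ge(1-\eps)/d$ for $n\ge p(d)\,\eps^{-3}$, where $p$ is a fixed polynomial.
\end{corollary}

\begin{proof}
Let the body have inradius $r$ and diameter $\Delta$. In every orthonormal basis the inverse gap of its Gibbs sampler is bounded by a polynomial in $d$ and $\Delta/r$ \cite{KV,NRS}. Further, $\Var_\pi(\varphi)\le\Delta^2\int|\nabla\varphi|^2\dint\pi$ \cite{PW}. The bound on the gap and the normalized Poincar\'e constant pass to convolution powers.

The Fisher information of $\pi$ is infinite, so we group the summands. By \cite{BCG}, a sum of three independent uniform variables on intervals of lengths $l_1,l_2,l_3$ has Fisher information at most $c\sum_{i<j}(l_il_j)^{-1}$. Fix a unit vector $\theta$ and condition three summands on their projections to $\theta^\perp$. Each is then uniform on a chord. The mean inverse length of this chord is the volume of the projection of the body divided by the volume of the body, which is at most $d/r$. By convexity of the Fisher information, that of $\pi^{*3}$ in direction $\theta$ is at most $c(d/r)^2$. Further convolution does not increase it.

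Now split the $n$ summands into groups of three, four or five, and apply \eqref{eq:third} with $\delta=5/n$. If $\Sigma=I$, then $r\ge1$ and $\Delta\le2(d+1)$ \cite{KLS}, so $P$, $J$ and $R$ are bounded by polynomials in $d$.
\end{proof}

\subsection{Sharpness}

The following examples concern the Gibbs sampler in the plane. Its gap is $(1-r)/2$, where $r$ is the maximal correlation of the two coordinates. Again $S=(S_1,S_2)$ has law $\pi^{*n}$.

\begin{example}[The order $n^{-1/2}$]\label{ex:rate}
Let $\pi$ have density $1+\frac12\sin x_1\,(\cos x_2-e^{-1/2})$ with respect to $N(0,I)$. This function is Lipschitz and bounded above and away from zero, so $\pi$ is regular and has a positive gap. The coordinates are standard normal and uncorrelated, and $\int x_1x_2^2\dint\pi=-1/(2e)$. The correlation of $-S_1$ and $S_2^2$ is therefore $1/(2e\sqrt{2n})$. Hence
\[
 \gap(\pi^{*n})\le\gamma\Big(1-\frac1{8\sqrt n}\Big).
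\]

A product of $d/2$ copies of $\pi$ has the same constants $P$, $J$ and $R$, so \eqref{eq:main} holds for it uniformly in $d$. Yet its normalized sum $Z$ is almost singular to $N(0,I)$ if $d/n$ is large. Indeed, $\sum_jZ_{2j-1}Z_{2j}^2$ has mean $-d/(4e\sqrt n)$ instead of $0$, and its variance is $O(d)$ under both laws.
\end{example}

\begin{example}[The number of summands]
For small $\eps>0$ let $\pi=(1-\eps)\mu_1+\eps\mu_2$. Here $\mu_1=N(0,I)$, and $\mu_2$ is the centered Gaussian with variances $2$ and correlation $1-\eps$. The law $\mu_2$ conditioned on the unit disc has density at most $c$ with respect to $\mu_2$, and at most $c\eps^{-1/2}$ with respect to $\mu_1$. Comparing the means of $f$ under $\mu_1$ and $\mu_2$ with its mean under this law gives
\[
 \Var_\pi(f)\le c\,\big((1-\eps)\Var_{\mu_1}(f)+\eps\Var_{\mu_2}(f)\big).
\]
The two components have gaps $1/2$ and $\eps/2$. Hence $P\le c$, and $R=c/\eps$ is admissible. Convexity of the Fisher information gives $J\le c$, and $\gamma\to1/2$ as $\eps\to0$.

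For $t^2=\log(1/\eps)$ and $i=1,2$ we have
\[
 \int e^{t(x_1+x_2)}\dint\pi\ge\eps^{-3+2\eps},\qquad
 \int e^{2tx_i}\dint\pi\le\eps^{-3}(1+\eps),\qquad
 \int e^{tx_i}\dint\pi\le\eps^{-1}.
\]
The test functions $e^{tS_1}$ and $e^{tS_2}$ thus show that $r\ge(\eps^{2n\eps}-\eps^n)(1+\eps)^{-n}$. It follows that $\gap(\pi^{*n})\le2n\eps\log(1/\eps)$. So of order $R/\log R$ summands are needed before the gap reaches $\gamma/2$.
\end{example}

\begin{example}[The Poincar\'e inequality]\label{ex:tails}
Let $T\ge1$ satisfy $\mathbb P(T>t)=t^{-3}$ for $t\ge1$. Let $T'$ be equal to $T$ or to an independent copy of $T$, each with probability $1/2$. Let $\pi$ be the law of $(\pm T,\pm T')+G$, with independent uniform signs and an independent standard Gaussian vector $G$. Its Fisher information is finite, and its covariance is a multiple of the identity. So $\gamma=1/2$, and the normalized sums converge to a Gaussian in total variation.

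The law $\pi$ is an equal mixture of a product law and another law with the same marginals. Its maximal correlation is therefore at most $1/2$. For fixed $n$ and $t\to\infty$, the single big jump principle for regularly varying tails gives
\[
 \mathbb P(|S_i|>t)\sim nt^{-3},\qquad \mathbb P(|S_1|>t,\ |S_2|>t)\sim\tfrac12nt^{-3}.
\]
So the maximal correlation of $S_1$ and $S_2$ is at least $1/2$. Together with Lemma~\ref{lem:basic} this shows that $\gap(\pi^{*n})=1/4$ for every $n$.
\end{example}

\end{document}
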